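\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eqq}{=^?}
\newcommand{\nf}{{\downarrow}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\RHS}{\mathit{RHS}}
\newcommand{\term}{\mathit{term}}
\newcommand{\swap}{\mathit{swap}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Init}{\mathit{Init}}

\title{The Time Complexity of Unification\\ Modulo Lynch-Morawska Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give nearly matching upper and lower bounds on the time needed
for unification modulo Lynch-Morawska systems ($LM$-systems). A problem of
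size~$n$ modulo an $LM$-system of size~$m$ can be solved in time $O(nm)$. For a
fixed system this is linear, whereas the earlier bound was quadratic.

We then show, without any complexity-theoretic assumption, that every
deterministic algorithm needs $\Omega(nm/\log(n+m))$ steps when the system is
part of the input and both sizes exceed a polylogarithmic threshold. The model
is a RAM with logarithmic word length and additive and bitwise instructions.
With multiplication and division the bound is weaker by one more logarithm. It
holds already for a single linear, size-preserving rule over two binary
symbols. Under the Strong Exponential Time Hypothesis, even the ground word
problem modulo such a rule, given as input, has no strongly subquadratic
algorithm.
\end{abstract}

\section{Introduction}

Syntactic unification takes linear time~\cite{PW}, but few equational theories
are known for which unification is even polynomial. Lynch and
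Morawska~\cite{LM} found conditions on a set of equations that make their
procedure of basic syntactic mutation deterministic. For a fixed theory that
meets these conditions, the procedure runs in quadratic time. Gero, Bouchard
and Narendran~\cite{GBN} showed that tractability can be lost when any one of
the conditions is relaxed.

Hono, Galatage, Gero, Narendran and Subburathinam~\cite{Notes} studied the
convergent version of the conditions under the name \emph{$LM$-systems}. They
proved that these systems have neither critical pairs nor forward overlaps, and
that their cap problem is nevertheless undecidable. (It is decidable for
strings~\cite{Strings}.) With so little interaction between the rules, one may
hope that unification modulo an $LM$-system is no more expensive than syntactic
unification. We determine how much of this hope can be realized.

For a fixed system it is realized in full. In Section~\ref{sec:upper} we use
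the structural results of~\cite{Notes} to solve a problem of size $n$ modulo an
$LM$-system of size $m$ in time $O(nm)$.

Our main result, in Section~\ref{sec:lower}, is that the product $nm$ is
necessary up to a logarithmic factor. On the word RAM described in
Section~\ref{sec:ram}, every deterministic algorithm that takes both the system
and the problem as input needs $\Omega(nm/\log(n+m))$ steps, provided that $n$
and $m$ are at least a constant times $\log^2(n+m)$. In terms of the total
input size $N$, the complexity thus lies between $\Omega(N^2/\log N)$ and
$O(N^2)$. The bound is unconditional. The hard systems have one rule, which
only changes the root symbol and permutes the variables of a linear term. These
rules are explicit, and they remain hard for a program written for one rule
alone, as long as the program is shorter than the problem by a factor
proportional to the word length. In Section~\ref{sec:word} we give a
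conditional lower bound for the ground word problem modulo rules of the same
kind.

The proofs draw on several known ideas. The algorithm combines the mutation
steps of~\cite{LM} with the order of processing due to Paterson and
Wegman~\cite{PW}. Evaluating circuits by unification goes back to Dwork,
Kanellakis and Mitchell~\cite{DKM}, whose P-completeness theorem applies to
$LM$-systems but gives no lower bound on sequential time. Our encoding of truth
values is adapted from Mairson~\cite{Mairson}. Obtaining many fresh copies of a
set of equations from a single definition is familiar from ML type
inference~\cite{KMM}. The diagonal argument is that of the time hierarchy
theorem for RAMs~\cite{CR}. Unconditional polynomial lower bounds are known for
pebble games, consistency tests and Weisfeiler-Leman
equivalence~\cite{AIK,Berkholz,WL}. We know of no earlier superlinear lower
bound for unification modulo $LM$-systems, and of no earlier linear-time
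algorithm that covers every fixed $LM$-system.

\section{Notation and Preliminaries}

Our terminology for rewriting and unification follows~\cite{BN,BS}. All rewrite
systems are finite and non-empty. A \emph{problem} is a finite set of equations
$s \eqq t$. The \emph{size} of a term, problem or system is the number of
occurrences of function symbols and variables in it. We write $t\nf$ for the
normal form of $t$. A rule $f(\ldots) \to g(\ldots)$ is an \emph{$(f,g)$-rule}.
An \emph{innermost redex} is a reducible term whose proper subterms are all
irreducible. Logarithms are to base~2.

The set $\RHS(R)$ consists of the rules of $R$, read as equations, and of all
equations $\theta(l_1) \approx \theta(l_2)$ such that $l_1 \to r_1$ and
$l_2 \to r_2$ are variable-disjoint copies of rules of $R$ (possibly of the
same rule), $\theta = mgu(r_1 \eqq r_2)$, and $\theta(l_1) \neq \theta(l_2)$.
Equations are identified up to renaming and exchange of sides. A set of
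equations is \emph{quasi-deterministic} if no side is a variable, the two sides
of each equation have different root symbols, and no two equations have the
same unordered pair of root symbols.

\begin{defn}[\cite{Notes}]
An \emph{$LM$-system} is a convergent system $R$ in which all right-hand sides
and all proper subterms of left-hand sides are irreducible, and such that
\begin{itemize}
\item[(i)] $R$ is non-subterm-collapsing: no term is equal modulo $R$ to one of
its proper subterms;
\item[(ii)] $R$ is forward-closed: every innermost redex reaches its normal
form in one step;
\item[(iii)] $\RHS(R)$ is quasi-deterministic.
\end{itemize}
\end{defn}

In (ii) we have used the characterization of forward closure from~\cite{BGLN}.
The following fact is a special case of \cite[Corollary~4.5]{Notes}, on which
the non-overlapping theorem of that paper rests.

\begin{Lemma}[\cite{Notes}]\label{lem:instance}
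If $l \to r$ is a rule of an $LM$-system, then the normal form of every
instance of $l$ is an instance of $r$.
\end{Lemma}

\subsection{Machine Model}\label{sec:ram}

A \emph{$w$-bit RAM} has memory cells $M[0],\ldots,M[2^w-1]$, each holding $w$
bits. A program $A$ is a list of $|A| < 2^w$ instructions, numbered from~0, of
the forms
\begin{gather*}
M[i] := j, \qquad M[i] := M[j] \mathbin{\mathit{op}} M[k], \qquad
M[i] := M[M[j]], \qquad M[M[i]] := M[j], \\
\textbf{if } M[j]=0 \textbf{ goto } i, \qquad \textbf{accept}, \qquad
\textbf{reject}.
\end{gather*}
Here $i,j,k$ are $w$-bit constants, and $\mathit{op}$ is addition or
subtraction modulo $2^w$, a comparison, a bitwise Boolean operation, or a shift
by one position. Each instruction takes one step. Multiplication and division
are discussed at the end of Section~\ref{sec:lower}.

The input is placed in $M[1], M[2], \ldots$, and all other cells are initially
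zero. Terms are written in prefix notation, one word per symbol, with symbols
and variables numbered consecutively. An \emph{algorithm} is a program together
with a constant $\kappa \geq 2$ such that, for every $N \geq 2$, the program
correctly answers all instances of size at most $N$ when run with word length
$\lceil \kappa \log N \rceil$. Its running time for problems of size at most
$n$ and systems of size at most $m$ is measured with $N = n+m$.

\section{Unification Modulo LM-Systems}\label{sec:upper}

In this section we prove the upper bound. Let $R$ be an $LM$-system of size
$m$, and let $\Gamma$ be a problem of size $n$ over the signature of $R$. The
algorithm does not verify that $R$ is an $LM$-system, which is
undecidable~\cite{GBN}.

\begin{defn}
Let $f \neq g$ be function symbols. A symbol $h$ is a \emph{meeting symbol} of
$f$ and $g$ if one of the following holds: $h=g$ and $R$ has an $(f,g)$-rule;
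$h=f$ and $R$ has a $(g,f)$-rule; or $R$ has an $(f,h)$-rule and a $(g,h)$-rule
whose right-hand sides, renamed apart, are syntactically unifiable.
\end{defn}

The next lemma puts Lemma~4.2 of~\cite{Notes}, and the freeness lemma from its
appendix, in the form that we need.

\begin{Lemma}\label{lem:roots}
Let $s$ and $t$ be terms with root symbols $f$ and $g$ and with irreducible
arguments.
\begin{itemize}
\item[(a)] If $s$ is reducible, then it rewrites to $s\nf$ in one root step,
and the root of $s\nf$ is not $f$.
\item[(b)] If $f=g$ and $s =_R t$, then $s=t$.
\item[(c)] If $f \neq g$, then $f$ and $g$ have at most one meeting symbol, and
in time $O(m)$ one can find it or see that there is none. If moreover
$s =_R t$, then the root of $s\nf$ is a meeting symbol.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (a) is immediate from conditions (ii) and (iii).

For (b), let $h$ be the root of the common normal form. If $h=f$, then both
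terms are irreducible by~(a). Otherwise both are reduced by the unique
$(f,h)$-rule $l \to r$, so that $s=\mu(l)$, $t=\nu(l)$ and $\mu(r)=\nu(r)$.
Every variable of $l$ occurs in $r$, since otherwise two copies of the rule
would give an equation of $\RHS(R)$ with root $f$ on both sides. Hence $s=t$.

For (c), each meeting symbol $h$ gives an equation of $\RHS(R)$ with root
symbols $f$ and $g$. By Lemma~\ref{lem:instance}, the normal form of its sides
has root $h$. There is at most one such equation, so $h$ is unique. To find it,
scan $R$, pair the $(f,h)$-rule with the $(g,h)$-rule for each $h$, and test
each pair by linear-time unification~\cite{PW}. No rule takes part in two
tests. Finally, if $s =_R t$, then by (a) either one term rewrites to the other
at the root, or both rewrite at the root to $s\nf$. In either case the root of
$s\nf$ is a meeting symbol.
\end{proof}

The algorithm works on an acyclic term graph with one node for each variable.
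We write $\term(v)$ for the term at node $v$. Some pairs of nodes are joined by
undirected \emph{links}, and some function nodes are \emph{frozen}. Initially
the graph contains the terms of $\Gamma$, there is one link for each equation,
and no node is frozen.

A substitution $\sigma$ \emph{solves} the graph if
$\sigma(\term(u)) =_R \sigma(\term(v))$ for all linked nodes $u,v$. It is a
\emph{strict} solution if, in addition, the root of $\sigma(\term(v))\nf$ is
the label of $v$ whenever $v$ is frozen. A \emph{class} is a connected
component under the links. A \emph{top class} is a class in which no node has a
parent. The operation $\textsc{Reduce}(K)$ removes a top class $K$ in two
stages.

\begin{enumerate}
\item If $K$ has function nodes with two different labels $f$ and $g$, compute
their meeting symbol~$h$, and fail if there is none. Then \emph{mutate} each
function node $v \in K$ with label $e \neq h$, as follows. Fail if $v$ is
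frozen or there is no $(e,h)$-rule. Otherwise take a copy
$e(l_1,\ldots,l_k) \to r$ of this rule with fresh variables. Add the terms
$l_1,\ldots,l_k,r$ to the graph, with all their function nodes frozen. For each
$i$, link the $i$th child of $v$ to the root of $l_i$. Replace $v$ in $K$ by
the root of~$r$.

\item All function nodes of $K$ now have the same label. Let $u$ be one of
them, or any node of $K$ if there is none. Link the children of every other
function node of $K$ to the corresponding children of $u$. Record the
substitution $\tau$ that maps the variables in $K$ to $\term(u)$. Delete $K$
with its links.
\end{enumerate}

Deleted nodes have no parents, so $\term(v)$ never changes for a surviving node
$v$.

\begin{Lemma}\label{lem:reduce}
Let $K$ be a top class of a graph $G$.
\begin{itemize}
\item[(a)] If $\textsc{Reduce}(K)$ yields $G'$ and $\tau$, and $\sigma$ solves
$G'$, then $\sigma \circ \tau$ solves $G$.
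\item[(b)] If $\sigma$ is a strict solution of $G$, then $\textsc{Reduce}(K)$
does not fail. Moreover, $\sigma$ can be defined on the fresh variables so that
it is a strict solution of $G'$ and $\sigma(x) =_R \sigma(\tau(x))$ for
all~$x$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) The variables in $K$ have no parents, so $\tau$ changes the term of no
other node. The links outside $K$ are still present in $G'$. Under $\sigma$,
the new links make each mutated node equal modulo $R$ to its replacement, and
each function node of stage~2 equal modulo $R$ to~$u$. The variables in $K$ are
sent to $\term(u)$ by $\tau$.

(b) Under $\sigma$ all nodes of $K$ have the same normal form $t$. If two
labels occur, then the root of $t$ is their meeting symbol $h$ by
Lemma~\ref{lem:roots}(c). A node $v \in K$ with label $e \neq h$ is then not
frozen. Normalizing the arguments of $\sigma(\term(v))$ gives an innermost
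redex. By Lemma~\ref{lem:roots}(a), this redex is $\mu(e(l_1,\ldots,l_k))$ with
$\mu(r)=t$, for the unique $(e,h)$-rule. Define $\sigma$ to be $\mu$ on the
fresh variables. The links of stage~1 are satisfied. The terms $\mu(l_i)$ and
$\mu(r)$ are irreducible, so the new frozen nodes meet the condition for
strictness. The links of stage~2 are satisfied by Lemma~\ref{lem:roots}(b).
Lastly, $u$ and the variables in $K$ all have normal form $t$ under $\sigma$.
\end{proof}

It remains to find top classes quickly, although the graph may grow. We follow
Paterson and Wegman. As long as the graph is non-empty, the algorithm calls the
following procedure on any of its nodes.

\begin{quote}
$\textsc{Finish}(v)$: Mark $v$ with $v$ and put $K := \{v\}$. While $K$ has a
node $s$ that has not been scanned, scan it in two phases.
\begin{enumerate}
\item For each parent $p$ of $s$ that has not yet been deleted: fail if $p$ is
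marked, and otherwise call $\textsc{Finish}(p)$.
\item For each node $t$ linked to $s$: if $t$ is unmarked, mark it with $v$ and
add it to $K$; if it has a mark other than $v$, fail.
\end{enumerate}
When every node of $K$ has been scanned, perform $\textsc{Reduce}(K)$.
\end{quote}

\begin{theorem}\label{thm:upper}
Given an $LM$-system $R$ of size $m$ and a problem $\Gamma$ of size $n$ over
its signature, one can decide in time $O(nm)$ whether $\Gamma$ is unifiable
modulo $R$. If it is, a most general unifier, represented by a term graph, is
obtained within the same time.
\end{theorem}

\begin{proof}
An existing node never gains a parent. It gains a link only when it is a child
of a node in the class being reduced. After phase~1 of its scan a node has no
parents, so phase~2 sees all the links that it will ever have. Hence
$\textsc{Reduce}$ is applied only to top classes.

The marked nodes that have not been deleted are those in the sets
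$K_1,\ldots,K_j$ of the active calls, the innermost being $K_j$. Each of these
sets is connected by links, and $K_{i+1}$ contains a parent of a node of $K_i$.
A failure in phase~1 means that some $K_i$ with $i \leq j$ contains a parent of
a node of $K_j$. A failure in phase~2 means that $K_j$ is linked to some $K_i$
with $i<j$. Both give a cycle made of links and at least one step from a child
to a parent, with no step in the opposite direction. A solution would turn this
cycle into an equality $t =_R C[t]$ with a non-empty context $C$, contrary to
condition~(i).

Together with Lemma~\ref{lem:reduce}(b), this shows that the algorithm does not
fail if $\Gamma$ is unifiable. Suppose that it empties the graph and records
$\tau_1,\ldots,\tau_k$. By Lemma~\ref{lem:reduce}(a),
$\theta = \tau_k \circ \cdots \circ \tau_1$ is a unifier of $\Gamma$. By
Lemma~\ref{lem:reduce}(b), every unifier $\sigma$ can be defined on the fresh
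variables so that $\sigma(x) =_R \sigma(\theta(x))$ for the variables $x$ of
$\Gamma$. Thus $\theta$ is most general. It is represented by keeping the
deleted nodes in memory, with a pointer from each bound variable to its
node~$u$.

Only nodes of the initial graph are mutated, each at most once. Each mutation
takes time $O(m)$ and adds $O(m)$ nodes, edges and links. Every computation of
a meeting symbol is followed by a mutation or by failure. Stage~2 adds at most
one link for each edge that it deletes. So there are $O(nm)$ nodes, edges and
links in the whole run. Each node is scanned at most once, and each edge and
link is examined a bounded number of times.
\end{proof}

\begin{corollary}
Unification modulo any fixed $LM$-system takes linear time.
\end{corollary}

\section{Shuffle Rules and Swap Programs}

We now introduce the rules used in both lower bounds. Let $f$ and $c$ be binary
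symbols. We write $\pr{s,t}$ for $c(s,t)$, and $\pr{s_1,s_2,\ldots,s_k}$ for
$\pr{s_1,\pr{s_2,\ldots,s_k}}$. A term is \emph{pure} if it is built from $c$
and variables only.

\begin{defn}
A \emph{shuffle rule} is a rule $f(s,t) \to \pi(\pr{s,t})$, where $\pr{s,t}$ is
a linear pure term and $\pi$ is a permutation of its variables.
\end{defn}

\begin{Lemma}
A single shuffle rule is an $LM$-system over any signature that contains $f$
and~$c$.
\end{Lemma}

\begin{proof}
Each step removes one occurrence of $f$ and preserves the size of the term. So
the rule terminates and is non-subterm-collapsing. The symbol $f$ occurs only
at the root of the left-hand side. Hence there are no critical pairs, and the
right-hand side and the proper subterms of the left-hand side are irreducible.
Substituting irreducible terms into a pure term gives an irreducible term,
which proves forward closure. The two sides have the same variables, so
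$\RHS(R)$ consists of the rule alone, whose root symbols are distinct.
\end{proof}

Although a shuffle rule is linear, an equation of constant size can use it to
test for an arbitrary non-linear pure pattern.

\begin{Lemma}\label{lem:pattern}
From a non-variable pure term $S$ one can compute in linear time a shuffle rule
$\rho_S$, of twice the size of $S$, such that for all irreducible terms $a$ and
$b$,
\[
f(a,b) =_{\rho_S} \pr{a,b} \quad \text{if and only if} \quad
\pr{a,b} \text{ is an instance of } S.
\]
\end{Lemma}

\begin{proof}
Obtain a linear term $\pr{s,t}$ from $S$ by giving every variable occurrence a
variable of its own. Let $\pi$ permute cyclically the new variables that come
from the same variable of $S$, and let $\rho_S$ be $f(s,t) \to \pi(\pr{s,t})$.
The term $\pr{a,b}$ is irreducible. So the equality holds exactly when
$\pr{a,b} = \mu(\pr{s,t}) = \mu(\pi(\pr{s,t}))$ for some $\mu$. The second
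equation says that $\mu$ is constant on each cycle of $\pi$.
\end{proof}

For instance, $S = \pr{x,\pr{y,x}}$ gives the rule
$f(x_1,\pr{y,x_2}) \to \pr{x_2,\pr{y,x_1}}$.

We next describe the computations that will be placed inside $S$. A
\emph{value} is a bit, $0$ or $1$, or a pair of values. A \emph{swap program}
is a sequence of instructions of the five forms below. Each instruction has an
associated equation between pure terms. In it, names are read as variables, and
$u,v$ are fresh for each instruction.
\[
\begin{array}{l@{\qquad\qquad}l}
x := 0 & x \eqq \pr{\pr{u,v},\pr{u,v}} \\
x := 1 & x \eqq \pr{\pr{u,v},\pr{v,u}} \\
x := (y,z) & x \eqq \pr{y,z} \\
(y,z) := x & x \eqq \pr{y,z} \\
(y',z') := \swap(b,y,z) & b \eqq \pr{\pr{y,z},\pr{y',z'}}
\end{array}
\]
The result of $\swap(b,y,z)$ is $(y,z)$ if $b=0$ and $(z,y)$ if $b=1$. It is an
error to split a bit or to use a pair as $b$. A program has at most one input
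name and has one output name. Every name receives a value exactly once and is
afterwards read \emph{at most once}. The output name is not read. We write
$\Eq(\Pi)$ for the set of equations of a program $\Pi$.

Let $Z = \pr{\,\pr{\pr{y,\pr{y,y}},\pr{y,\pr{y,y}}},\ y'\,}$, where $y$ and
$y'$ are variables used nowhere else.

\begin{Lemma}\label{lem:eval}
Let $\Pi$ be a swap program without input that runs without error. Suppose that
the value of its output $x$ is a pair whose first component is a bit $\beta$.
Then $\Eq(\Pi) \cup \{x \eqq Z\}$ is syntactically unifiable if and only if
$\beta=0$.
\end{Lemma}

\begin{proof}
Say that $\pr{\pr{u,v},\pr{u,v}}$ \emph{represents} $0$ and that
$\pr{\pr{u,v},\pr{v,u}}$ represents $1$, for any distinct variables $u,v$. Say
that $\pr{t_1,t_2}$ represents a pair if $t_1$ and $t_2$ represent its
components and share no variables. Call a name \emph{live} if it has a value
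and has not been read.

We show by induction that the equations of the first $i$ instructions have an
mgu $\theta$ that maps the live names to pairwise variable-disjoint terms
representing their values. For the first four forms of instruction, solving the
new equation binds only the new names, and the statement is preserved. For a
swap, the equation to be solved is
\[ \theta(b) \eqq \pr{\pr{\theta(y),\theta(z)},\pr{y',z'}}. \]
Its mgu binds the two variables $u,v$ of $\theta(b)$ to $\theta(y),\theta(z)$.
It binds $y',z'$ to the same two terms, in the same order if $b$ is $0$ and in
the opposite order if $b$ is $1$. The variables $u,v$ occur in the term of no
other live name, and $b,y,z$ cease to be live. This completes the induction.

At the end, $\theta(x)$ unifies with $Z$ if $\beta=0$. If $\beta=1$, then
unifying them requires $y = \pr{y,y}$, which is impossible.
\end{proof}

A swap moves values of any size at unit cost. This is what allows a short swap
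program to operate on a large memory. We code a $W$-bit word as a nested tuple
of $W$ bits. A block of $2^k$ cells is coded by a \emph{trie of height $k$}.
This is the value $(0,0)$, which stands for a block of zeros, or a value
$(1,B)$. Here $B$ is a word if $k=0$, and a pair of tries of height $k-1$ if
$k>0$. A \emph{code} of a configuration of a $W$-bit RAM is a value
$(\beta,(P,T))$, where the word $P$ is the program counter, $T$ is a trie of
height $W$ for the memory, and the bit $\beta$ tells whether the machine has
accepted. A halted configuration is its own successor.

\begin{Lemma}\label{lem:step}
A cell of a trie of height $W$ can be read or written, at an address given as a
word, by a swap program of $O(W)$ instructions. For each fixed RAM program $U$
and each word length $W$ at which it can run, there is a swap program $\Step$
of $O(W)$ instructions that maps every code of a configuration of $U$, without
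error, to a code of its successor.
\end{Lemma}

\begin{proof}
The first result of $\swap(b,1,0)$ is $\neg b$, that of $\swap(a,0,b)$ is
$a \wedge b$, and that of $\swap(b,(0,0),(1,1))$ is a pair of copies of $b$. So
a Boolean circuit with any fan-out is evaluated by a swap program of
proportional size.

To \emph{open} a trie, split it as $(e,B)$ and take the first result of
$\swap(e,D,B)$. Here $D$ is a newly built value: the pair $((0,0),(0,0))$ at
positive height, and the zero word at height $0$. This yields the two halves of
the block, or the stored word.

To access the address $a_1 \cdots a_W$ in a trie $T_0$, first copy the address
bits. For $i=1,\ldots,W$, open $T_{i-1}$, split the result into $L_i$ and
$R_i$, and put
\[ (T_i,O_i) := \swap(a_i,L_i,R_i). \]
Opening $T_W$ gives the addressed word. Let $T'_W$ be $(1,B)$, where $B$ is a
copy of this word for a read, and the new word for a write. Then, for
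$i=W,\ldots,1$, use the second copy of $a_i$ to put
\[ (L'_i,R'_i) := \swap(a_i,T'_i,O_i), \qquad T'_{i-1} := (1,(L'_i,R'_i)). \]
The resulting memory is $T'_0$. No name is read twice. We have used $O(1)$
instructions at each positive height and $O(W)$ at height $0$.

Every RAM instruction can be performed by two reads followed by one write; an
instruction that changes no cell writes back a word that it has read. Each
address, the word to be written, and the new $\beta$ and $P$ are functions of
the old $\beta$ and $P$ and of the words already read. Since $U$ is fixed and
each operation has a circuit of size $O(W)$, so have these functions.
\end{proof}

\section{A Lower Bound for Unification Modulo LM-Systems}\label{sec:lower}

In this section we show that Theorem~\ref{thm:upper} is optimal up to a
logarithmic factor, even for the following special case.

\medskip
\noindent\textbf{Instance:} A problem $\Gamma$ over $\{f,c\}$ and a shuffle
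rule $\rho$.

\noindent\textbf{Question:} Is $\Gamma$ unifiable modulo $\rho$?
\medskip

We prove a stronger statement, in which the rule is chosen first and the
program may depend on it in any way, subject to a bound on its length.

\begin{theorem}\label{thm:lower}
There is a constant $\Lambda$ such that, for all $w \geq \Lambda$ and
$m \geq \Lambda w$, one can construct a shuffle rule $\rho_{m,w}$ of size at
most $m$ with the following property. Let $n \leq 2^{w-1}$, and let $A$ be a
deterministic $w$-bit RAM program, as in Section~\ref{sec:ram}, with
$|A| \leq n/(\Lambda w)$. If $A$ decides unifiability modulo $\rho_{m,w}$ for
all problems over $\{f,c\}$ of size at most $n$, then it takes more than
\[ \frac{nm}{\Lambda w} \]
steps on one of these problems.
\end{theorem}

The proof follows the construction and two claims. The rule will perform $q$
steps of a certain machine $U$, and the problem will invoke the rule $p$ times.
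The machine $U$ in turn runs $A$ on this very problem. To avoid circularity, we
define first the problem, then $U$, and then the rule.

Put $W=2w$. Let $p \geq 1$, and let $I$ be the list of $O(|A|)$ words that
consists of $w$, $p$ and the text of $A$. Let $\Init(I)$ be the following swap
program without input. It starts from the trie $(0,0)$ of height $W$, and
writes the words of $I$ at the addresses $1,2,\ldots$ as in
Lemma~\ref{lem:step}. Its output $x_0$ is $(0,(P,T))$, where $P$ is the zero
word and $T$ is the resulting trie. This program has $O(|A|w)$ instructions.
Its output codes the initial configuration, on input $I$, of \emph{any} $W$-bit
program.

The problem $\Gamma(I)$ consists of $\Eq(\Init(I))$, the equations
\[
f(\pr{x_{i-1},x_i},\pr{z_i,z_i}) \ \eqq\ \pr{\pr{x_{i-1},x_i},\pr{z_i,z_i}}
\qquad (1 \leq i \leq p),
\tag{$G_i$}
\]
and the equation $x_p \eqq Z$. The variables $x_1,\ldots,x_p$ and
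$z_1,\ldots,z_p$ are new. The size of $\Gamma(I)$ is $O(|A|w+p)$.

On input $I$, the program $U$ writes $\Gamma(I)$ into a reserved block of $2^w$
cells at the top of its memory. It then interprets $A$, using this block as the
memory of $A$, and gives the answer that $A$ gives. We use it only when
$\Gamma(I)$ has size at most $2^{w-1}$, so that for large $w$ there is ample
room for the block and for the work space.

The equations of $\Gamma(I)$ are produced by loops over the words of $I$, the
$W$ bit positions, and the indices $i$. This takes $O(|A|w+p)$ steps. One step
of $A$ is interpreted in $O(1)$ steps: fetch the instruction, add the start of
the block to its addresses, perform it, and mask the result to $w$ bits. Note
that $U$ is a single program. Neither it nor these constants depend on $w$, $p$
or~$A$.

Finally, let $q \geq 1$ and let $\Pi$ consist of $q$ consecutive copies of the
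program $\Step$ for $U$ and~$W$. Let its input be $x$, its output $x'$, and its
equations $s_1 \eqq t_1, \ldots, s_k \eqq t_k$. Put
\[
S = \pr{\ \pr{x,x'},\ \pr{\pr{s_1,\ldots,s_k},\pr{t_1,\ldots,t_k}}\ }
\]
and let $\rho$ be the rule $\rho_S$ of Lemma~\ref{lem:pattern}. It has size
$O(qw)$ and depends only on $q$ and $w$.

\begin{claim}\label{cl:sim}
$\Gamma(I)$ is unifiable modulo $\rho$ if and only if $U$ does not accept $I$
within $pq$ steps.
\end{claim}

\begin{proof}
Obtain $\Delta$ from $\Gamma(I)$ by replacing each $(G_i)$ with a copy of
$\Eq(\Pi)$, in which $x,x'$ are renamed to $x_{i-1},x_i$ and all other
variables are fresh. Apart from $x_p \eqq Z$, these are the equations of the
swap program that consists of $\Init(I)$ and $pq$ copies of $\Step$. By
Lemmas~\ref{lem:eval} and~\ref{lem:step}, $\Delta$ is syntactically unifiable
if and only if $U$ does not accept $I$ within $pq$ steps.

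Let $\sigma$ be a substitution whose values are irreducible. By
Lemma~\ref{lem:pattern}, it solves $(G_i)$ modulo $\rho$ if and only if there
is a substitution $\mu_i$ with
\[
\mu_i(x)=\sigma(x_{i-1}), \qquad \mu_i(x')=\sigma(x_i), \qquad
\mu_i(\pr{s_1,\ldots,s_k}) = \sigma(z_i) = \mu_i(\pr{t_1,\ldots,t_k}).
\]
The other equations of $\Gamma(I)$ are between pure terms, so $\sigma$ solves
them modulo $\rho$ if and only if it solves them syntactically.

Thus a normalized unifier of $\Gamma(I)$, together with the $\mu_i$, gives a
syntactic unifier of $\Delta$. Conversely, the values of an mgu of $\Delta$ are
pure and hence irreducible. Defining $\sigma(z_i)$ by the last displayed
equation turns this mgu into a unifier of $\Gamma(I)$ modulo $\rho$.
\end{proof}

\begin{claim}\label{cl:diag}
If $A$ correctly decides whether $\Gamma(I)$ is unifiable modulo $\rho$, then
$U$ takes more than $pq$ steps on input $I$.
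\end{claim}

\begin{proof}
By the correctness of $A$, the program $U$ accepts $I$ if and only if
$\Gamma(I)$ is unifiable. If $U$ halted within $pq$ steps, then by
Claim~\ref{cl:sim} it would accept $I$ if and only if it did not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a constant $\lambda \geq 1$ such that $\rho$ has size at most
$\lambda qw$, the problem $\Gamma(I)$ has size at most $\lambda(|A|w+p)$, and
$U$ takes at most $\lambda(|A|w+p+t)$ steps when $A$ takes $t$ steps on
$\Gamma(I)$. Let $\Lambda \geq 16\lambda^3$ be large enough for $U$ to work as
described whenever $w \geq \Lambda$. Put
\[
q = \left\lfloor \frac{m}{\lambda w} \right\rfloor, \qquad
p = \left\lfloor \frac{n}{2\lambda} \right\rfloor,
\]
and let $\rho_{m,w}$ be the resulting rule $\rho$. It has size at most $m$ and
does not depend on $n$ or $A$.

Since $1 \leq |A| \leq n/(\Lambda w)$, we have $n \geq \Lambda$ and
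$\lambda(|A|w+p) \leq n$. So $\Gamma(I)$ has size at most $n$, and $A$ decides
it correctly, say in $t$ steps. Also $p \geq n/(4\lambda)$ and
$q \geq m/(2\lambda w)$. Claim~\ref{cl:diag} gives
\[ \lambda(n+t) \ >\ pq \ \geq\ \frac{nm}{8\lambda^2 w}. \]
Since $m \geq 16\lambda^3 w$, it follows that
\[
t \ >\ \frac{nm}{8\lambda^3 w} - n \ \geq\ \frac{nm}{16\lambda^3 w}
\ \geq\ \frac{nm}{\Lambda w}. \qedhere
\]
\end{proof}

We now return to algorithms that receive the rule as part of the input.

\begin{corollary}\label{cor:uniform}
For every deterministic algorithm, in the sense of Section~\ref{sec:ram}, that
decides unifiability modulo a given shuffle rule, there is a constant $C$ with
the following property. Whenever $\min(n,m) \geq C\log^2(n+m)$, the algorithm
takes at least
\[ \frac{nm}{C\log(n+m)} \]
steps on some problem of size at most $n$ and some shuffle rule of size at most
$m$. In particular, its running time on inputs of total size at most $N$ is
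$\Omega(N^2/\log N)$.
\end{corollary}

\begin{proof}
Let $B$ be the program and $w = \lceil \kappa\log(n+m) \rceil$ its word length.
Define a program $A$ that contains the text of $\Step$ as $O(w)$ constants. On
input $\Gamma$, it forms $q$ renamed copies of $\Step$ and computes
$\rho_{m,w}$ by Lemma~\ref{lem:pattern}. It appends this rule to the input,
clears its work space, and passes control to $B$. This preparation takes
$O(n+m)$ steps, and $|A| = O(w)$.

For large $C$, the hypothesis on $\min(n,m)$ implies all the hypotheses of
Theorem~\ref{thm:lower}. It also implies that the preparation takes at most
$nm/(2\Lambda w)$ steps. So $B$ takes more than $nm/(2\Lambda w)$ steps on the
problem supplied by that theorem. For the last statement take
$n=m=\lfloor N/2 \rfloor$.
\end{proof}

Taking $n$ to be a large power of $m$ shows that compiling the system in
advance does not help. For no $\varepsilon>0$ is there a deterministic
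algorithm with running time $m^{O(1)} + O(nm^{1-\varepsilon})$.

The proofs use the restriction on the instruction set only to bound the circuit
size in Lemma~\ref{lem:step}. Multiplication, division and arbitrary shifts
have circuits of size $O(W^2)$. If they are allowed, then $\Step$ has $O(w^2)$
instructions, while $\Init(I)$ is unchanged. The same proofs, with
$q = \lfloor m/(\lambda w^2) \rfloor$, then give the bound
$nm/(C\log^2(n+m))$ whenever $\min(n,m) \geq C\log^3(n+m)$.

\section{The Word Problem Modulo LM-Systems}\label{sec:word}

The preceding construction depends on the variables of the problem. We close by
showing that, under a standard hypothesis, ground problems also require nearly
quadratic time. Let $\circ$ and $\bullet$ be constants.

\medskip
\noindent\textbf{Instance:} A shuffle rule $\rho$ and ground terms $s,t$ over
$\{f,c,\circ,\bullet\}$.

\noindent\textbf{Question:} Is $s =_\rho t$?
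\medskip

In the \emph{orthogonal vectors problem} we are given sets
$X,Y \subseteq \{0,1\}^d$ of $k \geq 2$ vectors each. The question is whether
some $a \in X$ and $b \in Y$ have integer inner product $0$.
Williams~\cite{Williams} showed that an algorithm with running time
$k^{2-\varepsilon}d^{O(1)}$, for any $\varepsilon>0$, would refute the Strong
Exponential Time Hypothesis (SETH).

\begin{theorem}
From $X$ and $Y$ one can compute, in time $k(d+\log k)^{O(1)}$, a shuffle rule
$\rho$ and ground terms $s,t$ such that $s =_\rho t$ if and only if there is no
orthogonal pair. Hence, if SETH holds, the problem above cannot be solved in
time $O(N^{2-\varepsilon})$ on inputs of total size $N$, for any
$\varepsilon>0$.
\end{theorem}

\begin{proof}
Let $E$ consist of the first $\lceil \log(k+1) \rceil$ primes. Each is
$O(\log^2 k)$, and their product exceeds $k$. Put $D=d+1$ and
\[
Q = \{ (a,e,i,j) \mid a \in X,\ e \in E,\ i \in \mathbb{Z}_D,\
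j \in \mathbb{Z}_e \}.
\]
Let $Q_0$ be the set of those elements with $i=j=0$. We define permutations
$\delta_1,\ldots,\delta_D$ of $Q$. For $r \leq d$, the permutation $\delta_r$
adds $a_r$ to $i$. The permutation $\delta_D$ adds $1$ to $j$ if $i=0$, and
otherwise does nothing.

For $b \in Y$, let the word $u_b$ list the indices $r$ with $b_r=1$. Applied
from left to right, starting at $i=0$, the word $u_b\,D\,(u_b)^d$ returns $i$
to $0$. It increments $j$ exactly when $a \cdot b=0$, since
$0 \leq a \cdot b < D$. Let $u$ be the concatenation of these words for all
$b \in Y$. Then $u$ sends $(a,e,0,0)$ to $(a,e,0,N_a \bmod e)$, where
$N_a \leq k$ is the number of vectors in $Y$ orthogonal to $a$. So $u$ maps
$Q_0$ to itself if and only if every $N_a$ is $0$.

We simulate all the $\delta_r$ by one rule. A \emph{cell} is a pair $(v,r)$
with $v \in Q$ and $0 \leq r \leq 2D+1$. Number the cells $1,\ldots,L$ so that
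$(v,r+1)$ directly follows $(v,r)$. The partial map
\[
(v,r) \mapsto (\delta_r(v),D+r) \quad (1 \leq r \leq D), \qquad
(v,2D+1) \mapsto (v,0)
\]
is injective. Extend it to a permutation $\gamma$ of the cells, and let $\rho$
be the shuffle rule
\[
f(y_1,\pr{y_2,\ldots,y_L,z}) \ \to\
\pr{y_{\gamma^{-1}(1)},\ldots,y_{\gamma^{-1}(L)},z}.
\]

For $V \subseteq Q$ and $h \geq 1$, let $[V,h]$ be the list
$\pr{b_1,\ldots,b_{L+h}}$ that has $\bullet$ at the cells $(v,0)$ with
$v \in V$, and $\circ$ everywhere else. The context $\alpha(x)=\pr{\circ,x}$
moves every entry of a list one place forward. The context
$\varphi(x)=f(\circ,x)$, after one rewrite step, does the same and then permutes
the first $L$ entries by $\gamma$. Consider the composite context
$C_r = \varphi\,\alpha^{D-r}\,\varphi\,\alpha^{r-1}$. Its four factors, from
right to left, move a $\bullet$ along the path
\[
(v,0) \ \mapsto\ (v,r-1) \ \mapsto\ (\delta_r(v),D+r) \ \mapsto\
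(\delta_r(v),2D) \ \mapsto\ (\delta_r(v),0).
\]
Hence $C_r([V,h]) \to_\rho^* [\delta_r(V),h+D+1]$.

Obtain $s$ from $[Q_0,1]$ by applying $C_r$ for each letter $r$ of $u$ in turn,
and let $t = [Q_0,\,1+(D+1)|u|]$. Lists of constants are irreducible, so
$s =_\rho t$ if and only if $u$ maps $Q_0$ to itself. We have
$L = O(kd^2\log^3 k)$ and $|u| = O(kd^2)$, which gives the stated bound on the
construction. An $O(N^{2-\varepsilon})$ algorithm for the word problem, with
$0<\varepsilon<1$, would therefore solve the orthogonal vectors problem in time
$O(k^{2-\varepsilon/2})\,d^{O(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIK}
A.~Adachi, S.~Iwata, and T.~Kasai.
\newblock Some combinatorial game problems require $\Omega(n^k)$ time.
\newblock {\em Journal of the ACM}, 31(2):361--376, 1984.

\bibitem{BN}
F.~Baader and T.~Nipkow.
\newblock {\em Term Rewriting and All That}.
\newblock Cambridge University Press, 1998.

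\bibitem{BS}
F.~Baader and W.~Snyder.
\newblock Unification theory.
\newblock In {\em Handbook of Automated Reasoning}, volume~1, pages 445--532.
Elsevier, 2001.

\bibitem{Berkholz}
C.~Berkholz.
\newblock Lower bounds for existential pebble games and $k$-consistency tests.
\newblock {\em Logical Methods in Computer Science}, 9(4), 2013.

\bibitem{BGLN}
C.~Bouchard, K.~A. Gero, C.~Lynch, and P.~Narendran.
\newblock On forward closure and the finite variant property.
\newblock In {\em FroCoS 2013}, LNCS 8152, pages 327--342. Springer, 2013.

\bibitem{CR}
S.~A. Cook and R.~A. Reckhow.
\newblock Time bounded random access machines.
\newblock {\em Journal of Computer and System Sciences}, 7(4):354--375, 1973.

\bibitem{DKM}
C.~Dwork, P.~C. Kanellakis, and J.~C. Mitchell.
\newblock On the sequential nature of unification.
\newblock {\em Journal of Logic Programming}, 1(1):35--50, 1984.

\bibitem{GBN}
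K.~Gero, C.~Bouchard, and P.~Narendran.
\newblock Some notes on basic syntactic mutation.
\newblock In {\em UNIF 2012}, EPiC Series in Computing 24, pages 17--27.
EasyChair, 2014.

\bibitem{Notes}
D.~S. Hono~II, N.~Galatage, K.~A. Gero, P.~Narendran, and A.~Subburathinam.
\newblock Notes on Lynch-Morawska systems.
\newblock arXiv:1604.06139, 2016.

\bibitem{Strings}
D.~S. Hono~II, P.~Narendran, and R.~Veras.
\newblock Lynch-Morawska systems on strings.
\newblock arXiv:1604.06509, 2016.

\bibitem{KMM}
P.~C. Kanellakis, H.~G. Mairson, and J.~C. Mitchell.
\newblock Unification and ML type reconstruction.
\newblock In {\em Computational Logic: Essays in Honor of Alan Robinson}, pages
444--478. MIT Press, 1991.

\bibitem{LM}
C.~Lynch and B.~Morawska.
\newblock Basic syntactic mutation.
\newblock In {\em CADE-18}, LNCS 2392, pages 471--485. Springer, 2002.

\bibitem{Mairson}
H.~G. Mairson.
\newblock Linear lambda calculus and PTIME-completeness.
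\newblock {\em Journal of Functional Programming}, 14(6):623--633, 2004.

\bibitem{WL}
OpenAI.
\newblock Unconditional time lower bounds for Weisfeiler--Leman equivalence.
\newblock Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{PW}
M.~S. Paterson and M.~N. Wegman.
\newblock Linear unification.
\newblock {\em Journal of Computer and System Sciences}, 16(2):158--167, 1978.

\bibitem{Williams}
R.~Williams.
\newblock A new algorithm for optimal 2-constraint satisfaction and its
implications.
\newblock {\em Theoretical Computer Science}, 348(2--3):357--365, 2005.

\end{thebibliography}

\end{document}
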